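\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof}~}{\hfill$\Box$\medskip}

\begin{document}

\parskip 2pt

\title{Unblocked meta-stable contract networks\\ of logarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a finite hypergraph whose vertices are \emph{agents} and whose edges are \emph{contracts}. Every agent has a non-empty-valued path-independent choice function. Danilov and Karzanov proved that in this setting a \emph{meta-stable} contract network always exists. Such a network can violate both axioms of stability: it may be blocked, and it may be far from individually rational. We measure the second defect by the \emph{depth}, the largest number of successive choices that an agent needs to exhaust the contracts it has signed. Individual rationality means depth at most one.

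We prove two results. First, there always exists a meta-stable network which has no blocking contract and has depth at most $e\ln(3N)$, where $N$ is the number of agent--contract incidences. Contracts may have any number of participants, and no quota structure or cardinal monotonicity is assumed. Second, in this generality the bound is optimal up to a factor $O((\ln\ln N)^2)$, even if meta-stability is not required. The existence proof combines a fixed point argument with a Poisson bound on the layers of a random set.
\end{abstract}

\section{Introduction}

A joint venture, a consortium or a treaty comes into being only when all of its parties agree. Each party usually has other projects in view, and its interest in one of them depends on which others it has joined. A system of such contracts is called stable if it passes two tests. No agent wishes to drop a signed contract (individual rationality), and no unsigned contract is wanted by all of its participants (absence of blocking).

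For two-sided markets the existence of stable systems was proved by Gale and Shapley~\cite{GS}. It was later extended to substitutable preferences, or path-independent choice functions~\cite{KC,F,HM}. For general contracts it fails, already for three agents who form pairs. So one has to ask how close to stability it is always possible to come.

Good answers are known when each agent ranks the contracts and fills a quota. Aharoni and Fleiner~\cite{AF} and Bir\'o and Fleiner~\cite{BF} derived from Scarf's lemma that fractional stable solutions exist. Nguyen and Vohra~\cite{NV} showed, for markets with couples, how to round such a solution at the price of small changes of the quotas. Cs\'aji~\cite{Cs} extended this to hypergraphs: if every contract has at most $r$ participants, it suffices to change each quota by at most $r-1$. These arguments work with the linear constraints given by the quotas. A general path-independent choice function provides no such constraints. The number of contracts it selects may even drop when the menu grows.

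For arbitrary hypergraphs and arbitrary non-empty-valued path-independent choice functions, Danilov and Karzanov~\cite{DK} introduced \emph{meta-stable} networks and proved that they always exist (Theorem~5.1 there). To our knowledge, this has remained the only existence theorem of its kind in this generality. However, meta-stability tests an agent's choice only on pairs of contracts. A meta-stable network may therefore be blocked. Nor does the theorem limit the failure of individual rationality.

In this paper we remove the first defect and bound the second one, under the same assumptions. Let an agent make its choice from the signed contracts, then choose from what is left, and so on. The largest number of rounds needed by an agent is called the \emph{depth} of the network. Let $N$ be the number of pairs formed by a contract and one of its participants. Our first result (Theorem~\ref{th:main}) says that there always exists a network which is \emph{meta-stable, unblocked, and of depth at most $e\ln(3N)$}. The number $3N$ can be replaced by a local quantity, so the depth stays bounded in arbitrarily large markets where each agent has boundedly many contracts and partners. One interpretation of meta-stability offered in~\cite{DK} regards an agent as a group of subagents with identical preferences. In these terms, logarithmically many subagents always suffice.

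Our second result (Theorem~\ref{th:lower}) gives problems, with many participants per contract, in which every unblocked network has depth of order at least $\ln N/(\ln\ln N)^2$. Thus the least depth that can be guaranteed for all problems of size at most $N$ is $(\ln N)^{1-o(1)}$.

Section~2 contains the definitions. Section~3 introduces a strong form of meta-stability, which implies the absence of blocking. The two theorems are proved in Sections~4 and~5. The tools for the first of them are established in the appendixes.

\section{Definitions and setting}

We use the model of~\cite{DK}. Let $I$ and $C$ be finite nonempty sets of \emph{agents} and \emph{contracts}. A contract $c$ has a nonempty set $P(c)\subseteq I$ of participants, and different contracts may have the same participants. A \emph{network} is a subset $S\subseteq C$, and $S(i)$ denotes $\{c\in S\colon i\in P(c)\}$. We write $A\cup x$ and $A-x$ for $A\cup\{x\}$ and $A-\{x\}$.

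A \emph{choice function} (CF) $f$ on a finite set $X$ assigns a subset $f(A)\subseteq A$ to each $A\subseteq X$. It is called path-independent, or a \emph{Plott function}~\cite{P}, if $f(A\cup B)=f(f(A)\cup B)$ for all $A,B$. This is equivalent~\cite{AM} to the conjunction of two properties:
\smallskip

\emph{Heredity}: if $A\subseteq B$, then $f(B)\cap A\subseteq f(A)$;

\emph{Outcast}: if $f(A)\subseteq B\subseteq A$, then $f(B)=f(A)$.
\smallskip

\noindent A CF is \emph{non-empty-valued} if $f(A)\ne\emptyset$ whenever $A\ne\emptyset$. Throughout the paper, a \emph{problem} is a hypergraph $(I,C)$ equipped with a non-empty-valued Plott function $f_i$ on $C(i)$ for each $i\in I$. Its \emph{size} is $N=\sum_i|C(i)|$. We also put $\Delta=\max_i|C(i)|$, and denote by $D$ the largest number of agents sharing a contract with a given agent (this agent included).\medskip

\noindent\textbf{Definition.} A contract $b\notin S$ \emph{blocks} a network $S$ if $b\in f_i(S(i)\cup b)$ for all $i\in P(b)$. The network is \emph{unblocked} if there is no such contract. It is \emph{individually rational} if $f_i(S(i))=S(i)$ for all $i$. It is \emph{stable} if it has both properties.\medskip

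\noindent\textbf{Definition}~\cite{DK}\textbf{.} A network $S$ is \emph{meta-stable} if every contract $d\in C$ has a participant $i$ such that $S(i)\ne\emptyset$ and $s\in f_i(\{s,d\})$ for all $s\in S(i)$.\medskip

Next we define our measure of the failure of individual rationality. For a non-empty-valued Plott function $f$ on $X$ and a set $A\subseteq X$, put
$$
A^{(0)}=A,\qquad A^{(k+1)}=A^{(k)}-f(A^{(k)}).
$$

\noindent\textbf{Definition.} The \emph{depth} of $A$ is the least $k$ with $A^{(k)}=\emptyset$. The \emph{depth} of a network $S$ is the maximum, over $i\in I$, of the depth of $S(i)$ with respect to $f_i$.\medskip

A set of depth $k$ is thus partitioned into $k$ \emph{layers} $f(A^{(0)}),\dots,f(A^{(k-1)})$, and each layer $L$ satisfies $f(L)=L$. In the language of~\cite{Dan}, the whole set is chosen by the sequential composition $f*\cdots*f$ of $k$ copies of $f$. A network is individually rational exactly when its depth is at most~1. If $f$ picks the best $b$ elements of a linear order, then the depth of $A$ is $\lceil |A|/b\rceil$.

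Two examples show what meta-stability leaves open.\medskip

\noindent\textbf{Example 1.} There are one agent and $n\ge2$ contracts, and $f(A)=A$ for all $A$. Any single contract forms a meta-stable network, which is blocked by each of the other contracts. The existence proof in~\cite{DK} replaces $f$ by a linear order, and here it returns just such a network.\medskip

\noindent\textbf{Example 2.} Agent 0 has one contract with each of the agents $1,\dots,n$ and chooses the best contract in a linear order. There are no other contracts. The network $S=C$ is meta-stable and has depth $n=N/2$.\medskip

We will use the closure operator associated with $f$ (see~\cite{Ko} for its relation to convex geometries). The \emph{hull} of $A\subseteq X$ is
$$
[A]=A\cup\{x\in X\colon x\notin f(A\cup x)\}.
$$
It consists of the elements which offer nothing new to the holder of $A$. A set $K$ is \emph{closed} if $[K]=K$. The empty set is closed, since $f$ is non-empty-valued. The following standard facts are proved in Appendix~C.

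\begin{itemize}
\item[\textbf{H1.}] $B\subseteq[A]$ if and only if $f(A\cup B)=f(A)$.
\item[\textbf{H2.}] If $B\subseteq[A]$, then $[B]\subseteq[A]$. In particular, the hull is monotone, and $[A]$ is closed.
\item[\textbf{H3.}] If $K$ is closed, $a\notin K$ and $a\in[W]-W$, then $W\not\subseteq[K\cup a]$.
\end{itemize}

\noindent The hull for $f_i$ is denoted by $[\,\cdot\,]_i$. Note that $S$ is unblocked if and only if the sets $[S(i)]_i$ cover $C$.

\section{Strongly meta-stable contract networks}

In two-sided markets a stable system can be described by the menus from which the agents choose it~\cite{F,HM}. We relax this description as follows.\medskip

\noindent\textbf{Definition.} A network $S$ is \emph{strongly meta-stable} if there are sets $M_i\subseteq C(i)$, $i\in I$, such that
\begin{itemize}
\item[\textbf{M0.}] every contract belongs to some $M_i$;
\item[\textbf{M1.}] $M_i\subseteq[S(i)]_i$ for each $i$;
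\item[\textbf{M2.}] $s\in f_i(M_i\cup s)$ for each $i$ and each $s\in S(i)$.
\end{itemize}

In other words, every contract is assigned to at least one of its participants. By \textbf{M1}, an agent who holds $S(i)$ wants nothing new from the assigned set $M_i$. By \textbf{M2}, none of the signed contracts is rejected when it competes against all of $M_i$ at once. Meta-stability asks for this only against one rival at a time.

\begin{prop}\label{pr:strong}
{\rm(a)} A strongly meta-stable network is meta-stable and unblocked.

{\rm(b)} A network is stable if and only if it is strongly meta-stable and has depth at most~$1$.
\end{prop}

\begin{proof}
(a) By \textbf{M0} and \textbf{M1}, the hulls $[S(i)]_i$ cover $C$, so $S$ is unblocked. Let $d\in C$, and take $i$ with $d\in M_i$. Then $[S(i)]_i$ contains $d$, whence $S(i)\ne\emptyset$. For $s\in S(i)$, condition \textbf{M2} and Heredity give $s\in f_i(\{s,d\})$.

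(b) The `if' part follows from (a). Let $S$ be stable. Its depth is at most~1. Put $M_i=[S(i)]_i$. Then \textbf{M1} is trivial, and \textbf{M0} holds because $S$ is unblocked. By \textbf{H1} we have $f_i(M_i)=f_i(S(i))=S(i)$, which gives \textbf{M2}.
\end{proof}

\noindent\textbf{Remark.} An unblocked network also admits no blocking \emph{set}, that is, no nonempty $Z\subseteq C-S$ with $Z(i)\subseteq f_i(S(i)\cup Z(i))$ for all $i$. Indeed, by Heredity each element of such a set would block $S$.

\section{Existence of networks of logarithmic depth}

By Proposition~\ref{pr:strong}(b), one cannot in general ask for a strongly meta-stable network of depth~1. We show that logarithmic depth can always be attained.

\begin{theorem}\label{th:main}
Let a finite hypergraph $(I,C)$ be equipped with non-empty-valued Plott functions. Then there exists a strongly meta-stable network of depth at most
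$$
e\,\ln\min\{3N,\;7\Delta D\}.
$$
In particular, this network is meta-stable and unblocked.
\end{theorem}

The network will be drawn at random. Given $p\in[0,1]^C$, let $R$ be the random network which contains each contract $c$ with probability $p(c)$, independently of the others. The proof has two ingredients. The first one supplies the probabilities and takes the place of the theorem on compromise in~\cite{DK}.

\begin{prop}\label{pr:comp}
For every problem and every $\delta\in(0,1)$ there exist $p\in[0,1]^C$ and sets $M_i\subseteq C(i)$ such that:

{\rm1)} the sets $M_i$ cover $C$;

{\rm2)} $\Pr\big(M_i\not\subseteq[R(i)]_i\big)\le\frac32\,\delta\,|C(i)|$ for each $i$;

{\rm3)} if $p(c)>0$ and $i\in P(c)$, then $c\in f_i(M_i\cup c)$ and $\Pr\big(c\notin[R(i)]_i\big)\ge\delta$.
\end{prop}

The proof is given in Appendix~A. For small $\delta$, properties 1) and 2) make $R$ likely to be unblocked. Property 3) leaves each contract in use a small chance of lying outside the hull of any given participant. The second ingredient says that this small chance already keeps the contract out of the deep layers.

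\begin{prop}\label{pr:layers}
Let $f$ be a non-empty-valued Plott function on a finite set $X$, and let $R$ be a random subset of $X$ whose elements are included independently. Suppose that $c\in X$ and $\Pr(c\notin[R])\ge e^{-\lambda}$, where $\lambda>0$. Then for every integer $k\ge0$,
$$
\Pr\big(c\in[R^{(k)}]\big)\le\Pr(Z\ge k+1),
$$
where $Z$ is a Poisson random variable with mean $\lambda$.
\end{prop}

This is proved in Appendix~B.\medskip

\noindent\textbf{Proof of Theorem~\ref{th:main}.} Put
$$
\delta=1/\min\{3N,7\Delta D\},\qquad \lambda=\ln(1/\delta),\qquad q=\lfloor e\lambda\rfloor,
$$
and take $p$ and the sets $M_i$ from Proposition~\ref{pr:comp}. The network $R$ consists of contracts with $p(c)>0$. So it satisfies \textbf{M0} and \textbf{M2}, by 1) and 3). Let $E_i$ be the event that $M_i\not\subseteq[R(i)]_i$ or that $R(i)$ has depth greater than $q$. We have to show that with positive probability no $E_i$ occurs.

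If $R(i)$ has depth greater than $q$, then $R(i)^{(q)}$ contains some $c\in C(i)$ with $p(c)>0$. For a fixed such $c$, property 3), Proposition~\ref{pr:layers} and Markov's inequality give
$$
\Pr\big(c\in R(i)^{(q)}\big)\le\Pr(Z\ge q+1)\le e^{-(q+1)}\,\mathbb E\,e^{Z}=e^{-(q+1)+(e-1)\lambda}\le e^{-\lambda}=\delta.
$$
Together with 2), this yields
$$
\Pr(E_i)\le\tfrac52\,\delta\,|C(i)|.
$$

If $\delta=1/(3N)$, these probabilities sum to at most $5/6$, and we are done.

Otherwise $\delta=1/(7\Delta D)$, and we use the Lov\'asz local lemma~\cite[Chapter~5]{AS}. It concerns finitely many events of probability at most $\rho$, each of which is mutually independent of all the others except at most $d$. If $e\rho(d+1)\le1$, then with positive probability none of them occurs. The event $E_i$ is determined by $R(i)$. Hence it is mutually independent of the events $E_j$ with $C(j)\cap C(i)=\emptyset$, and we can take $d=D-1$ and $\rho=5/(14D)$. Since $5e/14<1$, the lemma applies. \hfill$\Box$\medskip

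As in~\cite{NV,Cs}, the result can be read as exact stability after a change of the agents' choice rules.

\begin{corollary}
Every problem has a stable network after each $f_i$ is replaced by a suitable Plott function $g_i$ with the following property. For every $A\subseteq C(i)$, the choice $g_i(A)$ is the union of $f_i(A)$ and a set whose depth with respect to $f_i$ is at most $e\ln\min\{3N,7\Delta D\}$.
\end{corollary}

\begin{proof}
Take $S$ from Theorem~\ref{th:main} and put $g_i(A)=f_i(A)\cup(A\cap S)$. Heredity for $g_i$ is clear. If $g_i(A)\subseteq B\subseteq A$, then $f_i(B)=f_i(A)$ and $B\cap S=A\cap S$, so Outcast holds too. We have $g_i(S(i))=S(i)$, and $g_i$ chooses a contract outside $S$ only when $f_i$ does. Hence $S$ is stable for the functions $g_i$. Finally, by Heredity, $A\subseteq B$ implies $A^{(k)}\subseteq B^{(k)}$ for all $k$. So the depth of $A\cap S$ does not exceed that of $S(i)$.
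\end{proof}

\section{The lower bound theorem}

We now show that the bound $e\ln(3N)$ is close to the best possible, even if only the absence of blocking is required.

\begin{theorem}\label{th:lower}
There is a constant $\gamma>0$ such that for every sufficiently large $n$ there exists a problem of size at most $n$ in which every unblocked network has depth at least $\gamma\ln n/(\ln\ln n)^2$.
\end{theorem}

The construction is modelled on tournaments without small dominating sets~\cite{E}. An unblocked network will be forced to contain many contracts of different kinds, and any such collection will be deep for some agent.\medskip

\emph{The contracts.} Fix an integer $s\ge2$ and put
$$
\ell=\lfloor\log_2s\rfloor+1,\qquad t=\lceil s/\ell\rceil.
$$
Let $V$ be a set of $s^3$ \emph{names}. The contracts are all pairs $(a,B)$ with $a\in V$, $B\subseteq V$ and $|B|\le s$. We call $a$ the name of the contract and $B$ its \emph{list}.\medskip

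\emph{The agents.} First, each name $a$ is an agent. It participates in the contracts with name $a$ and chooses the best one in an arbitrary fixed linear order.

Second, there is an agent for each \emph{scheme} $\sigma=(L_1,\dots,L_t;\tau_1,\dots,\tau_t)$. Here $L_1,\dots,L_t$ are disjoint nonempty subsets of $V$ with at most $\ell$ elements each, and $\tau_j\in\{1,2\}$. The set $C(\sigma)$ is the union of the disjoint \emph{levels} $X_1,\dots,X_t$, where
$$
X_j=\{(a,B)\in C\colon\ a\in L_j,\ \mbox{and $L_h\not\subseteq B$ for all $h<j$ with $\tau_h=1$}\}.
$$
For $j<t$, we say that a set $A\subseteq C(\sigma)$ \emph{fills} level $j$ in either of two cases:
\begin{itemize}
\item $\tau_j=1$, and each element of $L_j$ is the name of a contract in $A\cap X_j$;
\item $\tau_j=2$, and the lists of the contracts in $A\cap X_j$ cover $L_{j+1}\cup\dots\cup L_t$.
\end{itemize}
Let $j(A)$ be the first level filled by $A$, with $j(A)=t$ if there is none. We put
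$$
f_\sigma(A)=A\cap(X_1\cup\dots\cup X_{j(A)}).
$$

This CF is non-empty-valued, because $A$ meets every level that it fills. Heredity holds since $A\subseteq A'$ implies $j(A)\ge j(A')$. If $f_\sigma(A)\subseteq A'\subseteq A$, then $A'$ and $A$ agree on the levels up to $j(A)$. Therefore $j(A')=j(A)$ and $f_\sigma(A')=f_\sigma(A)$, which is Outcast. So $f_\sigma$ is a Plott function.

\begin{lemma}\label{lm:names}
An unblocked network $S$ of depth less than $s$ contains contracts with more than $s$ different names.
\end{lemma}

\begin{proof}
Let $T$ be the set of names of the contracts in $S$, and suppose that $|T|\le s$. For an agent $a\in V$, the depth of $S(a)$ is $|S(a)|$. Hence $|S|\le s(s-1)$. The set $T$ and the lists of the contracts in $S$ together contain at most $s+s^2(s-1)<s^3$ names. Take a name $a$ outside all of them, and consider the contract $b=(a,T)$, which is not in $S$.

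Agent $a$ chooses $b$, since $S(a)=\emptyset$. Let a scheme $\sigma$ participate in $b$, say $b\in X_k$, and suppose that $b\notin f_\sigma(S(\sigma)\cup b)$. Then $S(\sigma)\cup b$ fills some level $j<k$. As $b\notin X_j$, the set $S(\sigma)$ fills this level as well. If $\tau_j=1$, then $L_j\subseteq T$, contrary to $b\in X_k$. If $\tau_j=2$, then the name $a\in L_k$ occurs in the list of a contract of $S$, contrary to the choice of $a$. Thus $b$ blocks $S$, a contradiction.
\end{proof}

The next lemma is a two-sided version of the usual halving argument for dominating sets in tournaments.

\begin{lemma}\label{lm:halving}
Let $U$ be a nonempty set of at most $s$ names, and let a list $B_a$ be given for each $a\in U$. Then there is a nonempty $L\subseteq U$ with $|L|\le\ell$ which has one of the following properties:

{\rm(1)} $L\not\subseteq B_a$ for all $a\in U$;

{\rm(2)} the lists $B_a$, $a\in L$, cover $U$.
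\end{lemma}

\begin{proof}
Suppose first that for each nonempty $J\subseteq U$ there is $x\in U$ such that $x\in B_a$ for at most half of the elements $a\in J$. Start with $J=U$. While $J\ne\emptyset$, put such an $x$ into $L$ and replace $J$ by $\{a\in J\colon x\in B_a\}$. Since $s<2^\ell$, this stops after at most $\ell$ steps, and (1) holds.

Otherwise there is a nonempty $J\subseteq U$ such that each $x\in U$ lies in $B_a$ for more than half of the elements $a\in J$. By double counting, for any nonempty $Y\subseteq U$ there is $a\in J$ with $|B_a\cap Y|>|Y|/2$. Start with $Y=U$. While $Y\ne\emptyset$, put such an $a$ into $L$ and replace $Y$ by $Y-B_a$. After at most $\ell$ steps we obtain (2).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:lower}.} We claim that every unblocked network $S$ has depth at least $t$. Since $t\le s$, we may assume that its depth is less than $s$. By Lemma~\ref{lm:names}, there is a set $U_1$ of $s$ names such that $S$ contains a contract $(a,B_a)$ for each $a\in U_1$.

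For $j=1,\dots,t$, apply Lemma~\ref{lm:halving} to $U_j$. Let $L_j$ be the resulting set, let $\tau_j$ be the number of a property that it has, and put $U_{j+1}=U_j-L_j$. This is possible, because $|U_j|\ge s-(t-1)\ell>0$ for $j\le t$. We obtain a scheme $\sigma$.

Put $Q_j=\{(a,B_a)\colon a\in L_j\}$. Recall that $L_j\subseteq U_h$ for all $h\le j$. Property (1), applied to each $h<j$ with $\tau_h=1$, shows that $Q_j\subseteq X_j$. Moreover, $Q_j$ fills level $j$ when $j<t$. This is clear if $\tau_j=1$, and follows from property (2) if $\tau_j=2$. Consequently, from a set containing $Q_j$ the agent $\sigma$ chooses no contract of the levels $j+1,\dots,t$. By induction,
$$
S(\sigma)^{(j-1)}\supseteq Q_j\cup\dots\cup Q_t\qquad\mbox{for } j=1,\dots,t.
$$
In particular, $S(\sigma)^{(t-1)}\ne\emptyset$, which proves the claim.

It remains to estimate the size. There are at most $s^3(s^3+1)^s$ contracts and at most $s^3+2^t(s^3+1)^{\ell t}$ agents. Also $t\le s$ and $\ell t\le s+\ell\le2s$. Hence $N\le|I|\,|C|\le s^{\kappa s}$ for an absolute constant $\kappa\ge1$. Given a large $n$, take $s=\lfloor\ln n/(\kappa\ln\ln n)\rfloor$. Then $N\le n$, and $t\ge s/\ell\ge\gamma\ln n/(\ln\ln n)^2$ for an absolute constant $\gamma>0$. \hfill$\Box$\medskip

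\noindent\textbf{Remark.} A gap of order $(\ln\ln N)^2$ remains between the two theorems. The number of participants of a contract in the above construction grows with $n$, so it gives no lower bound for contracts of bounded size. Also, Theorem~\ref{th:main} rests on Brouwer's theorem, and we do not claim an efficient algorithm.

\section*{Appendixes}

\appendix

\section{Random compromise}

Here we prove Proposition~\ref{pr:comp}. The general plan of finding a distribution as a fixed point and then sampling from it has been used for committee selection and for domination in tournaments; see~\cite{CN} and the references there. The particular task here is to choose the fixed point map so that the sets $M_i$ satisfy property 3).

Fix $\delta\in(0,1)$ and put $\varepsilon=\delta/(2\Delta)$. Let $p\in[0,1]^C$, and write $p(A)=\sum_{c\in A}p(c)$. For $c\in C(i)$, define
$$
u_i(c)=\Pr\big(c\notin[R(i)]_i\big).
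$$
For a closed (with respect to $f_i$) proper subset $K$ of $C(i)$, and for $c\in C(i)$, put
\begin{align*}
w_i(K)&=\min\{u_i(x)\colon x\in C(i)-K\}-\varepsilon\,p(C(i)-K),\\
v_i(c)&=\max\{w_i(K)\colon K\mbox{ is closed},\ c\notin K\}.
\end{align*}
The maximum is taken over a family which contains $\emptyset$ and does not depend on $p$. Each $u_i(x)$ is a polynomial in $p$. Hence $v_i(c)$ is a continuous function of $p$. Finally, let
$$
M_i=\{c\in C(i)\colon v_i(c)\le\delta\},\qquad W_i=\{c\in C(i)\colon u_i(c)\le\tfrac32\delta\}.
$$

\begin{lemma}\label{lm:v}
For any $p$, any agent $i$ and any $c\in C(i)$:
\begin{itemize}
\item[\rm(a)] $v_i(c)\le u_i(c)$;
\item[\rm(b)] if $c\in M_i$, then $c\in[W_i]_i$;
\item[\rm(c)] if $c\notin f_i(M_i\cup c)$, then $v_i(c)\le\delta-\varepsilon p(c)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $c\notin K$, then $w_i(K)\le u_i(c)$.

(b) The set $K=[W_i]_i$ is closed, by \textbf{H2}. Suppose that $c\notin K$. All $x\in C(i)-K$ satisfy $u_i(x)>\frac32\delta$. Therefore $v_i(c)\ge w_i(K)>\frac32\delta-\varepsilon\Delta=\delta$, that is, $c\notin M_i$.

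(c) The assumption means that $c\in[M_i-c]_i$. Take a closed set $K$ with $c\notin K$ and $w_i(K)=v_i(c)$, and consider the closed set $K'=[K\cup c]_i$. By \textbf{H3}, some $x\in M_i-c$ lies outside $K'$. Hence $w_i(K')\le v_i(x)\le\delta$. On the other hand, $C(i)-K'$ is contained in $C(i)-K$ and does not contain $c$. This gives $w_i(K')\ge w_i(K)+\varepsilon p(c)$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{pr:comp}.} Put $v(c)=\min\{v_i(c)\colon i\in P(c)\}$, and define a continuous map $F$ of the cube $[0,1]^C$ into itself by
$$
F(p)(c)=\max\big\{0,\ \min\{1,\ p(c)+v(c)-\delta\}\big\}.
$$
By Brouwer's theorem, $F$ has a fixed point $p$. At this point, $v(c)>\delta$ implies $p(c)=1$, and $v(c)<\delta$ implies $p(c)=0$. We check the three properties for this $p$ and the corresponding sets $M_i$.

1) If $p(c)=1$, then $u_i(c)=0$ for all $i\in P(c)$, and $v(c)\le0$ by Lemma~\ref{lm:v}(a). So $v(c)>\delta$ is impossible. Thus every contract $c$ has a participant $i$ with $v_i(c)\le\delta$, that is, with $c\in M_i$.

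2) If $W_i\subseteq[R(i)]_i$, then $M_i\subseteq[W_i]_i\subseteq[R(i)]_i$, by Lemma~\ref{lm:v}(b) and \textbf{H2}. Each element of $W_i$ lies outside $[R(i)]_i$ with probability at most $\frac32\delta$. Summing over $W_i$ gives the required bound.

3) Let $p(c)>0$ and $i\in P(c)$. Then $v_i(c)\ge v(c)\ge\delta$. Lemma~\ref{lm:v}(a) gives $u_i(c)\ge\delta$. Since $\varepsilon p(c)>0$, Lemma~\ref{lm:v}(c) gives $c\in f_i(M_i\cup c)$. \hfill$\Box$

\section{Layers of a random set}

Here we prove Proposition~\ref{pr:layers}. If $c\in[R^{(k)}]$, then each of the first $k+1$ layers of $R$ has $c$ in its hull. So the van den Berg--Kesten inequality~\cite{BK} bounds the probability in question by $(1-e^{-\lambda})^{k+1}$. That bound is small only when $k$ exceeds $e^{\lambda}$, while we need $k$ of order $\lambda$. (A related Poisson bound for disjoint paths in percolation was conjectured by Gladkov~\cite{Gl}.) We use the fact that the first layer can be found without looking at the elements below it.

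Fix $f$, $X$, $R$ and $c$ as in the proposition. For $K\subseteq X$, put
$$
u(K)=\Pr\big(c\notin[R\cap K]\big).
$$
This is a deterministic function of $K$. By \textbf{H2}, it does not decrease when $K$ shrinks.\medskip

\emph{Inspection of a set $K$.} Number the elements of $X$. We reveal $R\cap K$ one element at a time. After $m$ steps, $K_m$ is the set of uninspected elements of $K$, and $H_m$ is the set of inspected elements that were found in $R$. Initially $K_0=K$ and $H_0=\emptyset$. If $f(H_m\cup K_m)$ does not meet $K_m$, we stop. Otherwise we inspect the first element $x$ of $f(H_m\cup K_m)\cap K_m$ and put
$$
K_{m+1}=K_m-x,\qquad H_{m+1}=H_m\cup(R\cap\{x\}).
$$
Note that $K_{m+1}$ is determined by the results of the first $m$ inspections. Given these results, the elements of $K_m$ still belong to $R$ independently, with their original probabilities.

Let $K'$ and $H$ be the final sets. By Heredity and induction, $H_m\subseteq f(H_m\cup K_m)$ for all $m$. Together with the stopping rule, this gives $f(H\cup K')=H$. Since $H\subseteq R\cap K\subseteq H\cup K'$, Outcast gives $f(R\cap K)=H$. Using \textbf{H1} for the second relation, we conclude that
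\begin{equation}\label{eq:insp}
(R\cap K)^{(1)}=R\cap K'\qquad\mbox{and}\qquad K'\subseteq[R\cap K].
\end{equation}

The next lemma says that removing a layer tends to multiply $u$ by a constant factor. It is a discrete counterpart of Doob's maximal identity for martingales.

\begin{lemma}\label{lm:doob}
For any $K\subseteq X$ and $0<y\le1$, we have $\Pr(u(K')\ge y)\ge\min\{1,u(K)/y\}$.
\end{lemma}

\begin{proof}
The sequence $u(K_m)$ is nondecreasing, so the case $y\le u(K)$ is trivial. Let $y>u(K)$. Denote by $A$ the event $c\notin[R\cap K]$, and by $G$ the event $u(K')\ge y$.

If $A$ occurs, then by (\ref{eq:insp}) and \textbf{H2} no subset of $K'$ has $c$ in its hull, and so $u(K')=1$. Thus $A\subseteq G$.

Let $G_m$ be the event that the $(m+1)$-th inspection takes place and $u(K_m)<y\le u(K_{m+1})$. These events partition $G$, and $G_m$ is determined by the results of the first $m$ inspections. The event $A$ implies $c\notin[R\cap K_m]$. Hence, given these results, $A$ has probability at most $u(K_m)$, which is less than $y$ on $G_m$. Therefore
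$$
u(K)=\Pr(A)=\sum_m\Pr(A\cap G_m)\le y\sum_m\Pr(G_m)=y\Pr(G),
$$
as required.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{pr:layers}.} Let $\xi_0,\xi_1,\dots$ be independent random variables, uniform on $(0,1)$. For $z\in[0,1]$, put $\phi_k(z)=\Pr(\xi_0\xi_1\cdots\xi_k>z)$. These functions are nonincreasing and vanish at $z=1$. They satisfy
$$
\phi_0(z)=1-z,\qquad \phi_k(z)=\mathbb E\,\phi_{k-1}\big(\min\{1,z/\xi_k\}\big)\quad(k\ge1).
$$
We show by induction on $k$ that for all $K\subseteq X$,
\begin{equation}\label{eq:ind}
\Pr\big(c\in[(R\cap K)^{(k)}]\big)\le\phi_k(u(K)).
\end{equation}
For $k=0$ the two sides are equal. Let $k\ge1$. By (\ref{eq:insp}), we have $(R\cap K)^{(k)}=(R\cap K')^{(k-1)}$. Condition on the whole inspection of $K$ and apply the induction hypothesis to $K'$. This bounds the left side of (\ref{eq:ind}) by $\mathbb E\,\phi_{k-1}(u(K'))$.

Lemma~\ref{lm:doob} says that $u(K')$ stochastically dominates $\min\{1,u(K)/\xi_k\}$. As $\phi_{k-1}$ is nonincreasing, we get
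$$
\mathbb E\,\phi_{k-1}(u(K'))\le\mathbb E\,\phi_{k-1}\big(\min\{1,u(K)/\xi_k\}\big)=\phi_k(u(K)).
$$
This proves (\ref{eq:ind}).

Now take $K=X$, for which $u(X)\ge e^{-\lambda}$. The variables $-\ln\xi_j$ are independent and exponential with mean 1, so they are the successive gaps of a Poisson process of rate 1. Hence
$$
\Pr\big(c\in[R^{(k)}]\big)\le\phi_k(e^{-\lambda})=\Pr\Big(\sum_{j=0}^k(-\ln\xi_j)<\lambda\Big)=\Pr(Z\ge k+1).
$$
This completes the proof. \hfill$\Box$

\section{Hulls of Plott functions}

For completeness we verify the three facts stated in Section~2.\medskip

\noindent\emph{Verification of} \textbf{H1}. Let $B\subseteq[A]$. An element $x\in f(A\cup B)-A$ would lie in $B$ and, by Heredity, in $f(A\cup x)$. This is impossible. So $f(A\cup B)\subseteq A$, and Outcast gives $f(A\cup B)=f(A)$.

Conversely, let $f(A\cup B)=f(A)$ and $x\in B-A$. Then $f(A\cup B)\subseteq A\cup x\subseteq A\cup B$. By Outcast, $f(A\cup x)=f(A)$, and this set does not contain $x$. So $x\in[A]$.\medskip

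\noindent\emph{Verification of} \textbf{H2}. By \textbf{H1}, we have $f([B])=f(B)$. If $B\subseteq[A]$, then path independence and \textbf{H1} give
$$
f(A\cup[B])=f(A\cup f([B]))=f(A\cup f(B))=f(A\cup B)=f(A).
$$
Applying \textbf{H1} once more, we get $[B]\subseteq[A]$.\medskip

\noindent\emph{Verification of} \textbf{H3}. Since $a\notin K=[K]$, we have $a\in f(K\cup a)$. Suppose that $W\subseteq[K\cup a]$. Then $a\in f(K\cup a\cup W)$ by \textbf{H1}, and $a\in f(W\cup a)$ by Heredity. This contradicts $a\in[W]-W$.

\end{document}
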